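\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\e}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\title[LSD of the product of random projections]{Limiting spectral distribution of the product of random projections and the rate of cyclic projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P_1,\ldots,P_k$ be the orthogonal projections onto independent, uniformly distributed subspaces of $\R^n$ or $\C^n$, where $k$ may grow with $n$. Suppose that the ordered codimensions, divided by $n$, have limits smaller than one, and that their sum has a finite limit. Except when the limit reduces to at most two projections, we find the almost sure limiting spectral distribution of $P_k\cdots P_1$ explicitly. Besides possible atoms at $0$ and $1$, it has a density on a Jordan domain determined by a fixed point of a Galton--Watson generating function. There are no outliers, and this gives the limiting rate of convergence of the method of cyclic projections. For the cyclic Kaczmarz method on a Gaussian $m\times n$ system with $m/n\to\gamma\in(0,\infty)\setminus\{1\}$, the rate per sweep tends to $\exp(-\gamma(1-\sqrt\xi)^2/2)$, where $\xi\ne1$ solves $\xi=e^{\gamma(\xi-1)}$.
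\end{abstract}

\maketitle

\section{Introduction and main results}

Let $\F$ be $\R$ or $\C$. A \emph{Haar projection} of corank $d$ is the orthogonal projection onto a uniformly distributed subspace of $\F^n$ of codimension $d$. The \emph{empirical spectral distribution} (ESD) of an $n\times n$ matrix gives mass $1/n$ to each of its eigenvalues. When the ESDs of a sequence of random matrices converge weakly to a non-random measure with probability one, that measure is the almost sure \emph{limiting spectral distribution} (LSD).

Let $P_1,\ldots,P_k$ be independent Haar projections and put
$$T_n=P_k\cdots P_1.$$
Adhikari and Bose \cite{AB} computed the LSD of a product of $k$ truncated Haar unitary matrices. The nonzero eigenvalues of their product are distributed as those of $T_nW$, where $W$ is an independent Haar unitary matrix. Because of $W$ the limit is $R$-diagonal, and the formula of Haagerup and Larsen \cite{HL} gives a rotationally invariant law on a disc; see also \cite{GKZ}.

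Here we remove $W$. The singular values stay the same, but rotational invariance is lost and that formula no longer applies. The matrix $T_n$ is one sweep of the method of cyclic projections. By Halperin's theorem \cite{Hal}, its powers converge to the projection $P_\infty$ onto the intersection of the subspaces. The rate of convergence
$$\rho_n=\lim_{j\to\infty}\|T_n^j-P_\infty\|^{1/j}$$
is the largest modulus of an eigenvalue of $T_n$ other than $1$. When all the coranks equal one this is the Kaczmarz method \cite{Kac}.

For $k=2$ the eigenvalues are real and follow Wachter's law \cite{Wac,Col}. For $k\ge3$ they are complex. Bounds for $\rho_n$ in terms of angles between subspaces are available (see \cite{BGM}), but we know of no earlier determination of the LSD. We find both the LSD and the limit of $\rho_n$, allowing large and small coranks to be mixed in any order.

Let $k=k(n)$, and let the coranks be $d_1,\ldots,d_k\ge1$. We assume that, as $n\to\infty$,
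\begin{equation}\label{eq:hyp}
\frac1n\sum_{i=1}^k d_i\to\Lambda<\infty,\qquad\text{the $j$-th largest of the numbers }\frac{d_i}n\ \to\ c_j\quad(j\ge1),
\end{equation}
where the list is padded with zeros. Put $\gamma=\Lambda-\sum_jc_j\ge0$. The parameters are called \emph{admissible} if $c_1<1$ and either $\gamma>0$ or $c_3>0$. The second condition excludes only the cases of at most two projections. Define
$$f(q)=e^{\gamma(q-1)}\prod_{j\ge1}(1-c_j+c_jq).$$
This is the generating function of a random variable $X\in\{0,1,2,\ldots\}$. The function
\begin{equation}\label{eq:F}
F(t)=\frac{f(t)-t}{1-t}=f(0)-\sum_{j\ge1}\Prob(X>j)\,t^j
\end{equation}
has exactly one positive zero, which we call $\xi$. Thus $\xi$ is the fixed point of $f$ other than $1$, except that $\xi=1$ when $\Lambda=1$. For $\Lambda>1$ it is the extinction probability of the Galton--Watson process with offspring $X$. We shall see that
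$$\big\{f(q)/q\;:\;|q|^2=\xi\big\}$$
is a Jordan curve. Let $\cD$ be the compact region that it bounds.

The LSD is built from curves of the same kind. Let $s_0=\frac12|\log\xi|$. For every $s>s_0$ there are unique numbers $\theta\in(0,1)$ and $x_0,x_1,\ldots\ge0$ such that
\begin{equation}\label{eq:mix}
c_j=(1-\theta)\frac{x_je^{s}}{1+x_je^{s}}+\theta\,\frac{x_je^{-s}}{1+x_je^{-s}}\quad(j\ge1),\qquad
\gamma=\big((1-\theta)e^s+\theta e^{-s}\big)x_0,
\end{equation}
and
\begin{equation}\label{eq:bal}
g(e^s)=g(e^{-s}),\qquad\text{where }\ g(\zeta)=\frac{e^{x_0\zeta}}{\zeta}\prod_{j\ge1}(1+x_j\zeta);
\end{equation}
see Lemma \ref{lem:curves}. With these values, set
$$Z_s(\zeta)=\frac{g(\zeta)}{g(e^s)},\qquad
m(s)=\theta\Big(1-x_0e^{-s}-\sum_{j\ge1}\frac{x_je^{-s}}{1+x_je^{-s}}\Big).$$
The function $m$ is increasing. Define the measures
\begin{equation}\label{eq:mu}
\begin{gathered}
\nu_f=\int_{s_0}^\infty\!\!\int_0^{2\pi}\delta_{Z_s(e^{i\phi})}\,\frac{\sinh s}{\cosh s-\cos\phi}\,\frac{d\phi}{2\pi}\,dm(s),\\
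\mu_f=c_1\delta_0+(1-\Lambda)_+\delta_1+\nu_f .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:lsd}
Let $\F=\R$ or $\C$, and suppose that \eqref{eq:hyp} holds with admissible parameters. Then the LSD of $T_n$ is $\mu_f$ almost surely. The measure $\nu_f$ is absolutely continuous and its support is $\cD$.
\end{theorem}

\begin{theorem}\label{thm:rate}
Under the same assumptions the following holds almost surely. Every neighbourhood of $\cD\cup\{0\}$ contains, for all large $n$, all the eigenvalues of $T_n$ other than $1$. Moreover
$$\lim_{n\to\infty}\rho_n=\frac{f(\sqrt\xi)}{\sqrt\xi}.$$
\end{theorem}

Neither limit depends on the order of the factors. For three subspaces of dimension $n/2$ we have $\xi=\sqrt5-2$ and the rate is about $0.844$, whereas the disc in \cite{AB} has radius $\sqrt{f(0)}\approx0.354$. For corank one, \eqref{eq:mix} and \eqref{eq:bal} can be solved in closed form.

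\begin{corollary}\label{cor:kac}
Let $A$ be a $k\times n$ matrix of independent standard real or complex Gaussian entries, where $k/n\to\gamma\in(0,\infty)$. Let $T_n$ be the iteration matrix of one sweep of the cyclic Kaczmarz method for $A$. Then its almost sure LSD is \eqref{eq:mu}, with $c_1=0$, $\Lambda=\gamma$, $f(q)=e^{\gamma(q-1)}$ and
$$Z_s(\zeta)=\frac1\zeta\exp\Big(\frac{s(\zeta-\cosh s)}{\sinh s}\Big),\qquad
m(s)=\frac1{2s}\Big(\frac{se^s}{\sinh s}-\gamma\Big)\Big(1-\frac{se^{-s}}{\sinh s}\Big).$$
Almost surely, $\rho_n\to\exp\big(-\tfrac\gamma2(1-\sqrt\xi)^2\big)$. If $\gamma<1$, this is also the limiting spectral radius of the Gauss--Seidel iteration for the Wishart matrix $AA^*$.
\end{corollary}

Explicit Brown measures outside the $R$-diagonal class include the examples of Biane and Lehner \cite{BL} and the free multiplicative Brownian motion \cite{DHK}. The closest result on products that we know is \cite{Lima}, on matrix random walks with bi-unitarily invariant steps. Equations of size $2\times2$ for non-Hermitian free products appear in the physics literature \cite{BJN}. Convergence to the Brown measure has recently been proved for fixed polynomials in Ginibre or GUE matrices \cite{Han,CKMYZ}. In our setting the number of factors can be of order $n$, and we prove the convergence directly.

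\section{Preliminaries}

We work in a von Neumann algebra $\mathcal A$ with a faithful normal tracial state $\tau$. Projections $P_i\in\mathcal A$ with traces $p_i$ are \emph{free} if every \emph{reduced word}
$$(P_{i_1}-p_{i_1})\cdots(P_{i_l}-p_{i_l}),\qquad l\ge1,\quad i_1\ne i_2,\ \ldots,\ i_{l-1}\ne i_l,$$
has trace zero. If the $P_i$ generate $\mathcal A$ and $0<p_i<1$, the reduced words and $1$ form an orthogonal basis of $L^2(\mathcal A,\tau)$. We refer to \cite{NS} for background.

The \emph{Brown measure} \cite{Br} of $T\in\mathcal A$ is the probability measure $\mu_T$ with
$$U(z):=\int\log|z-x|\,d\mu_T(x)=\lim_{\eta\downarrow0}U_\eta(z),\qquad U_\eta(z)=\tfrac12\,\tau\log\big(|z-T|^2+\eta^2\big).$$
We use the following standard properties. The elements $ab$ and $ba$ have the same Brown measure. The mass $\mu_T(\{x\})$ is at least the trace of the projection onto $\ker(x-T)$. The functions $U_\eta$ are subharmonic and decrease to $U$. Hence (see \cite[Theorem 3.2.13]{Hor})
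\begin{equation}\label{eq:cauchy}
2\partial_zU_\eta\longrightarrow\int\frac{d\mu_T(x)}{z-x}\quad\text{in }L^1_{\rm loc}(\C).
\end{equation}
Finally, random probability measures on the closed unit disc converge almost surely to $\mu$ if, for almost every $z$, their logarithmic potentials at $z$ converge almost surely to that of $\mu$.

The singular values of an $n\times n$ matrix $M$ are denoted by $\mathsf s_1\ge\cdots\ge\mathsf s_n$. For $\eta>0$ and real $j\in(0,n)$ put
\begin{gather*}
\mathcal L(M,\eta)=\log\det(M^*M+\eta^2),\qquad
\cN(M,\eta)=\sum_{i=1}^n\frac{\eta^2}{\mathsf s_i^2+\eta^2},\\
\Phi_j(M)=\inf_{\eta>0}\big(\mathcal L(M,\eta)-2j\log\eta\big).
\end{gather*}
Note that $\eta\,\partial_\eta\mathcal L=2\cN$. If $M'-M$ has rank one and $\|M\|\le2$, interlacing gives
\begin{equation}\label{eq:interlace}
|\cN(M',\eta)-\cN(M,\eta)|\le1,\qquad
\mathcal L(M',\eta)\ge\mathcal L(M,\eta)+\log\frac{\eta^2}{4+\eta^2}.
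\end{equation}

Admissible parameters are called \emph{finite} if $\gamma=0$ and only finitely many $c_j$ are nonzero. A sequence of parameters \emph{converges} if $\Lambda$ and each $c_j$ converge. Then $f$ and $F$ converge locally uniformly, and so $\xi$ converges if the limit is admissible. All admissible parameters are limits of finite ones. The letters $C$ and $c$ without subscripts denote positive constants.

\section{Proofs}

There are three steps. Lemmas \ref{lem:curves} and \ref{lem:nested} describe the measure $\mu_f$. Lemmas \ref{lem:eqs}--\ref{lem:gap} concern a product of finitely many free projections: its Brown measure is $\mu_f$, and it satisfies two estimates that are uniform in the number of factors. Lemmas \ref{lem:group} and \ref{lem:small} transfer these results to matrices.

We write $Z_{s_0}(\zeta)=f(\sqrt\xi\zeta)/(\sqrt\xi\zeta)$, and $\Gamma_s$ for the image of the unit circle under $Z_s$.

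\begin{lemma}\label{lem:curves}
Let the parameters be admissible.
\begin{enumerate}
\item[(a)] For $s>0$, the system \eqref{eq:mix}, \eqref{eq:bal} has a solution with $0<\theta<1$ if and only if $s>s_0$. The solution is unique. Both $Z_s$ and $m(s)$ are real analytic in $s$, and jointly continuous in $s$ and the parameters.
\item[(b)] For $s\ge s_0$ the map $Z_s$ is injective on the closed unit disc, and so maps the open disc onto the exterior of $\Gamma_s$. For $s>s_0$ its derivative has no zero on the closed disc, and $\Gamma_s$ has diameter at most $4e^{-s}$.
\item[(c)] As $s\downarrow s_0$, $Z_s\to Z_{s_0}$ and $m(s)\to(1-\Lambda)_+$. As $s\to\infty$, $m(s)\to1-c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:curves}]
(a) For $s>0$ and $\theta\in[0,1]$, \eqref{eq:mix} determines the $x_j$. For $j\ge1$, $x_j$ is an analytic function of $(c_j,s,\theta)$, strictly increasing in $c_j$, and
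\begin{equation}\label{eq:smallc}
x_j=\frac{c_j}{(1-\theta)e^s+\theta e^{-s}}+O(c_j^2).
\end{equation}
Every nonzero $x_j$ has a positive derivative in $\theta$. Hence so does
$$\Psi(s,\theta)=\log\big(g(e^s)/g(e^{-s})\big).$$
At the endpoints we have
\begin{equation}\label{eq:ends}
\frac{g(\zeta)}{g(e^s)}=\frac{f(e^{-s}\zeta)}{e^{-s}\zeta}\quad(\theta=0),\qquad
\frac{g(\zeta)}{g(e^{-s})}=\frac{f(e^{s}\zeta)}{e^{s}\zeta}\quad(\theta=1).
\end{equation}
By \eqref{eq:F}, $\Psi(s,0)<0$ if and only if $e^{-2s}<\xi$, and $\Psi(s,1)>0$ if and only if $e^{2s}>\xi$. This gives existence and uniqueness. The expansion \eqref{eq:smallc} also holds in complex neighbourhoods of $(s,\theta)$. It shows that the products converge uniformly there, and that small $c_j$ contribute through their sum in the same way as $\gamma$. Continuity follows, and analyticity follows from the implicit function theorem.

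(b) Write $Z_s(\zeta)=\sum_{j\ge0}A_j\zeta^{j-1}$. Here $A_j\ge0$, and $A_3>0$ by admissibility. The relation $Z_s(e^s)=Z_s(e^{-s})$, or $Z_0'(1)=0$ when $s=s_0=0$, gives
\begin{equation}\label{eq:coef}
A_0=\sum_{j\ge2}A_j\frac{\sinh((j-1)s)}{\sinh s}\ \ge\ \sum_{j\ge2}(j-1)A_j,
\end{equation}
with strict inequality when $s>0$. In the difference quotient of $Z_s$ at two distinct points of the punctured closed disc, the term $j=0$ has modulus at least $A_0$. The term $j\ge2$ has modulus at most $(j-1)A_j$, strictly so for $j=3$. Thus $Z_s$ is injective. The strict form of \eqref{eq:coef} gives $Z_s'\ne0$. On the circle $|Z_s-A_1|\le2A_0$, and $A_0e^s\le Z_s(e^{-s})=1$.

(c) Let $s\downarrow s_0$. If $\Lambda>1$ then $\Psi(s_0,0)=0$, so $\theta\to0$. If $\Lambda<1$ then $\theta\to1$ in the same way. If $\Lambda=1$ then $s\to0$, $x_j\to c_j/(1-c_j)$ and $x_0\to\gamma$. In each case the limits follow from \eqref{eq:mix} and \eqref{eq:ends}.

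For large $s$ put $\beta=(1-\theta)/(1+x_1e^s)$ and $S=x_0+\sum_{j\ge2}x_j$. By \eqref{eq:mix} for $j=1$,
$$0\le1-c_1-m(s)\le\beta+Se^{-s}.$$
Since $x_j\le x_1$ for $j\ge 2$, \eqref{eq:coef} gives
$$1\ge A_2/A_0=x_1S+\tfrac12\Big(S^2-\sum_{j\ge2}x_j^2\Big)\ge S^2/2 .$$
By \eqref{eq:mix} we also have $\beta x_je^s\le c_j$ for $j\ge1$ and $\beta x_0e^s\le\gamma$. So \eqref{eq:bal} gives $2s\le e^s\sum_{j\ge0}x_j\le\Lambda/\beta$. Therefore $\beta+Se^{-s}\to0$.
\end{proof}

Next we show that the curves are nested. A dot denotes $\partial_s$ and a prime denotes $\partial_\zeta$. Put
$$\Omega_s(\zeta)=\frac{1-\theta}{1-e^{-s}\zeta}+\frac{\theta}{1-e^{s}\zeta},\qquad
\Pi_s(\zeta)=\frac{\sinh s}{\cosh s-\frac12(\zeta+\zeta^{-1})}.$$
The identity \eqref{eq:string} below is of the kind called a string equation in the theory of Laplacian growth.

\begin{lemma}\label{lem:nested}
\begin{enumerate}
\item[(a)] For finite parameters, $\dot m>0$ and
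\begin{equation}\label{eq:string}
\dot\Omega_s\,\frac{\zeta Z_s'}{Z_s}-\zeta\Omega_s'\,\frac{\dot Z_s}{Z_s}=\dot m(s)\,\Pi_s .
\end{equation}
The map $(s,\phi)\mapsto Z_s(e^{i\phi})$ is an orientation preserving diffeomorphism from $(s_0,\infty)\times\R/2\pi\mathbb Z$ onto an open subset $\cO$ of the interior of $\cD$.
\item[(b)] For all admissible parameters, $m$ is strictly increasing and $\mu_f$ is a probability measure which depends continuously on the parameters. The measure $\nu_f$ is absolutely continuous with support $\cD$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:nested}]
(a) We drop the subscript $s$ and put $r=e^{-s}$. Consider
$$D(\zeta)=-\frac{\zeta Z'}{Z}=1-\sum_i\frac{x_i\zeta}{1+x_i\zeta}.$$
On the real line $D'<0$. So $D$ has a negative zero between any two consecutive poles. By Rolle's theorem it also has a zero in $(r,1/r)$. By counting degrees, these are all its zeros $\zeta_j$, and they are simple. By Lemma \ref{lem:curves}(b), $|\zeta_j|>1$. Thus the numbers $t_j=\frac12(\zeta_j+\zeta_j^{-1})$ satisfy $|t_j|>1$ and $t_j<\cosh s$.

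Let $B$ be the left side of \eqref{eq:string}. It is a rational function of $\zeta$ which vanishes at $0$ and $\infty$. At a zero $-1/x_i$ of $Z$ it has at most a simple pole, with residue proportional to $\frac{d}{ds}\Omega_s(-1/x_i(s))$. This is zero, because \eqref{eq:mix} says that $\Omega(-1/x_i)=c_i$.

Near $\zeta=r^{\pm1}$ use $z=Z(\zeta)$ as a coordinate. Then $B$ is $\zeta Z'/Z$ times the derivative of $\Omega$ in $s$ at fixed $z$. As $Z(r^{\pm1})=1$, the pole of $\Omega$ stays at $z=1$, so $B$ has at most simple poles at $r^{\pm1}$. Near $\zeta=r$ the singular part of $\Omega$ is $\theta D(r)/(z-1)=m/(z-1)$. Hence $B$ has residue $r\dot m$ at $r$, as does $\dot m\Pi$. The difference $B-\dot m\Pi$ has two zeros and at most one pole, so it vanishes. This proves \eqref{eq:string}.

The rational function $H=\dot Z/(\zeta Z')=-\dot Z/(ZD)$ is bounded at infinity and has poles only at the $\zeta_j$. By \eqref{eq:string} at $\zeta_j$,
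$$H(\zeta)=\text{const}+\sum_j\omega_j\frac{\zeta_j+\zeta}{\zeta_j-\zeta},\qquad
\omega_j=\frac{\dot m\,\Pi(\zeta_j)}{2\zeta_j^2\,\Omega'(\zeta_j)\,|D'(\zeta_j)|}.$$
Since $\Pi(\zeta_j)>0$ and $\Omega'(\zeta_j)>0$, every $\omega_j$ has the sign of $\dot m$. Differentiating $Z_s(e^{\pm s})=1$ gives $H(r)=1$ and $H(1/r)=-1$. Therefore
$$2=H(r)-H(1/r)=\sum_j\frac{2\omega_j\sinh s}{\cosh s-t_j},$$
and so $\dot m$ and all the $\omega_j$ are positive. Using $H(r)+H(1/r)=0$ to eliminate the constant, we get
$$2\Re H(e^{i\phi})=\sum_j\omega_j\,\frac{\zeta_j-\zeta_j^{-1}}{t_j-\cos\phi}\cdot\frac{\cosh s-\cos\phi}{\cosh s-t_j}>0.$$
Now $\dot Z=H\zeta Z'$ and $\partial_\phi Z=i\zeta Z'$, and $\zeta Z'$ is the normal to $\Gamma_s$ that points into its interior. So the Jacobian is positive and $\Gamma_s$ moves strictly inwards. The curves are therefore disjoint and nested. They lie strictly inside $\Gamma_{s_0}$ by Lemma \ref{lem:curves}(c).

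(b) Approximating by finite parameters shows that $m$ is non-decreasing and that $\Gamma_s\subset\cD$. By Lemma \ref{lem:curves}(c), $\nu_f$ has mass $1-c_1-(1-\Lambda)_+>0$. So $\mu_f$ has mass one, and the analytic function $m$ is strictly increasing. When the parameters converge, the part of $\nu_f$ coming from a compact interval of $s$ converges, and so does the total mass. This gives continuity.

By continuity of the winding number, an interior point of $\cD$ which is on no $\Gamma_s$ lies inside all of them. There is at most one such point, since the diameters tend to zero. Thus the support of $\nu_f$ is $\cD$. It also follows that the analytic Jacobian is not identically zero. It is then nonzero almost everywhere, and $\nu_f$ is absolutely continuous.
\end{proof}

In Lemmas \ref{lem:eqs}--\ref{lem:gap}, $P_1,\ldots,P_k$ are \emph{free} projections generating $\mathcal A$, with traces $p_i=1-c_i\in(0,1)$, and $T=P_k\cdots P_1$. Here the $c_i$ are listed in the order of the factors, $\Lambda=\sum c_i$ and $f(q)=\prod(p_i+c_iq)$.

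Fix $z\neq0$ and $\eta>0$. Put $M=z-T$, $Q=(MM^*+\eta^2)^{-1}$, $\widetilde Q=(M^*M+\eta^2)^{-1}$ and
$$\mathbf G=\begin{pmatrix}M&\eta\\-\eta&M^*\end{pmatrix}^{-1}
=\begin{pmatrix}\widetilde QM^*&-\eta\widetilde Q\\ \eta Q&QM\end{pmatrix}.$$
For $0\le i\le k$ write $R_i=P_i\cdots P_1$ and $L_i=P_k\cdots P_{i+1}$, so that $T=L_iR_i$. Define
\begin{gather*}
G=\tau(\widetilde QM^*)=2\partial_zU_\eta,\qquad h=\eta\tau(Q)=\partial_\eta U_\eta,\qquad w=\tau(T\widetilde QM^*),\\
\alpha_i=\eta\tau(R_i\widetilde QR_i^*),\qquad\beta_i=\eta\tau(L_i^*QL_i).
\end{gather*}
Then $0<\alpha_i,\beta_i\le h=\alpha_0=\beta_k$. For $e=(e_1,e_2)\in\C^2$ let $(x,y)^{\sf T}=\mathbf Ge$, and put
$$X_i=\tau(R_ix),\qquad Y_i=\tau(L_i^*y).$$
Substituting $T=z-M$ and taking traces gives
\begin{gather}
zG=1+w-\eta h,\qquad h\alpha_k=|z|^2h^2-\eta h(1+2\Re w)+\eta^2h^2,\label{eq:cut1}\\
X_0=Ge_1-he_2,\qquad e_1=zX_0-X_k+\eta Y_k,\qquad e_2=\bar zY_k-Y_0-\eta X_0.\label{eq:cut2}
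\end{gather}
Freeness supplies the remaining equations.

\begin{lemma}\label{lem:eqs}
The product $\chi=\alpha_i\beta_i$ does not depend on $i$. For $1\le i\le k$ put
$$\lambda_i=\frac{\alpha_i}{\alpha_{i-1}},\qquad\ell_i=1-\lambda_i,\qquad
W_i=\begin{pmatrix}w&-\alpha_i\\ \beta_{i-1}&\bar w\end{pmatrix}.$$
Then
\begin{gather}
\ell_i\big(|p_i+w|^2+\lambda_i\chi\big)=\lambda_ip_ic_i,\label{eq:lambda}\\
(1+W_i)\binom{X_i}{Y_{i-1}}=(p_i+W_i)\binom{X_{i-1}}{Y_i},\label{eq:wave}\\
X_{k-1}=w+c_k-\frac{\ell_k}{\lambda_k}(p_k+\bar w)\quad\text{when }e=(1,0).\label{eq:extra}
\end{gather}
In particular $0<\ell_i<1$ and $\ell_i\chi\le p_ic_i$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:eqs}]
Fix $i$ and write $P=P_i$. We use Voiculescu's liberation derivation \cite{Voi}, defined on polynomials in the projections by $\partial P=P\otimes1-1\otimes P$ and $\partial P_j=0$ for $j\ne i$. Applied to a reduced word, it gives a sum of tensors each of which has a reduced word as one leg. Hence $(\tau\otimes\tau)\partial=0$.

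Let $\mathbf A=\diag(R_{i-1},L_i^*)$ and $\mathbf B=\diag(L_i,R_{i-1}^*)$. These do not involve $P$, and $\diag(T,T^*)=\mathbf BP\mathbf A$. For large $\eta$, $\mathbf G$ is a geometrically convergent series in $\mathbf BP\mathbf A$, and
$$\partial(P\mathbf{AG})=(1+P\mathbf{AGB})\,(\partial P)\,\mathbf{AG}.$$
Let $\tau$ act on matrices entrywise. By traciality $\tau(P\mathbf{AGB}P)=\tau(P\mathbf{AGB})=W_i$. Applying $\tau\otimes\tau$ therefore gives
$$(1+W_i)\,\tau(P\mathbf{AG})=(p_i+W_i)\,\tau(\mathbf{AG}).$$
The same argument applies with $\mathbf{AGB}$ in place of $\mathbf{AG}$. Both identities extend to all $\eta>0$ by analyticity. The first is \eqref{eq:wave}. The second gives
$$\tau(\mathbf{AGB})=(p_i+W_i)^{-1}(W_i+W_i^2)=W_i+c_i-p_ic_i(p_i+W_i)^{-1}.$$
The off-diagonal entries on the left are $-\alpha_{i-1}$ and $\beta_i$. So
$$\frac{\alpha_{i-1}}{\alpha_i}=\frac{\beta_i}{\beta_{i-1}}=1+\frac{p_ic_i}{|p_i+w|^2+\alpha_i\beta_{i-1}}.$$
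This shows that $\chi$ is constant, and it gives \eqref{eq:lambda} because $\alpha_i\beta_{i-1}=\lambda_i\chi$. For $i=k$, the upper left entry gives \eqref{eq:extra}.
\end{proof}

\begin{lemma}\label{lem:wegner}
For $z$ in a compact subset of $\{0<|z|<1\}$ and all $\e_0,\eta>0$ with $\Lambda\le1/\e_0$, we have $h\le C$, where $C$ depends only on the compact set and $\e_0$. Consequently $0\le U_\eta(z)-U(z)\le C\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:wegner}]
Let
$$\lambda=\prod_i\lambda_i=\frac\chi{h^2}=\frac{\|T\widetilde Q^{1/2}\|_2^2}{\|\widetilde Q^{1/2}\|_2^2}.$$
Since $\|M\widetilde Q^{1/2}\|_2\le1$ and $\|\widetilde Q^{1/2}\|_2^2=h/\eta\ge h^2$, we have $|\sqrt\lambda-|z||\le1/h$. On the other hand $1-\lambda\le\sum\ell_i\le\Lambda/\chi$, that is, $h^2\lambda(1-\lambda)\le\Lambda$. These two bounds are incompatible for large $h$.
\end{proof}

We now solve the equations. Define $\kappa,\kappa'>0$ by
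$$\kappa\kappa'=\chi,\qquad\kappa'-\kappa=1+2\Re w,$$
and put
$$a_i=c_i+\kappa\ell_i,\qquad b_i=c_i-\kappa'\ell_i.$$

\begin{lemma}\label{lem:solve}
Suppose that $z\notin\R$ and $c_k=\max_ic_i$. Then $\eta h<\kappa'$, and there are $s>0$, $|\zeta|=1$ and $x_1,\ldots,x_k>0$ such that
\begin{gather}
\frac{a_i}{1-a_i}=x_ie^s,\qquad\frac{b_i}{1-b_i}=x_ie^{-s},\label{eq:sol1}\\
1+w+\kappa=\frac1{1-e^{-s}\zeta},\qquad1+w-\kappa'=\frac1{1-e^s\zeta},\label{eq:sol2}\\
z=\Big(1-\frac{\eta h}{\kappa'}\Big)\frac{g(\zeta)}{g(e^s)}=\Big(1+\frac{\eta h}{\kappa}\Big)\frac{g(\zeta)}{g(e^{-s})},\label{eq:sol3}
\end{gather}
where $g(\zeta)=\zeta^{-1}\prod(1+x_i\zeta)$. The same is true for $\eta=0$, for any limit of the quantities above in which all $\alpha_i,\beta_i$ are positive.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:solve}]
We use only the positivity of $\alpha_i,\beta_i$ and the algebraic relations above, so the last statement needs no separate proof. Put $u=w+\kappa$. Then $|1+u|^2-|u|^2=\kappa+\kappa'>0$, so $q=u/(1+u)$ lies in the open unit disc. Also
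$$|u|^2=|w|^2+\chi-\kappa,\qquad|p_i+w|^2+p_ic_i=|w|^2+p_i(\kappa'-\kappa).$$
Thus \eqref{eq:lambda} reads $p_ic_i=\ell_i(|w|^2+p_i(\kappa'-\kappa)+\lambda_i\chi)$. Insert this in
$$b_i(1-a_i)=p_ic_i-\ell_i(\kappa c_i+\kappa'p_i)+\ell_i^2\chi,$$
and use $a_i-b_i=\ell_i(1+u+\bar u)$. We obtain
\begin{equation}\label{eq:ab}
\begin{gathered}
b_i(1-a_i)=\ell_i|u|^2,\qquad a_i(1-b_i)=\ell_i|1+u|^2,\\
(1+u-a_i)(u+b_i)=\lambda_iu(1+u).
\end{gathered}
\end{equation}

With $r_i=c_i/(|1+w|^2+\lambda_i\chi)>0$ and $t_i=1-r_i(1+\bar w)$, equation \eqref{eq:wave} is equivalent to
\begin{equation}\label{eq:scatter}
X_i=t_iX_{i-1}-r_i\alpha_iY_i,\qquad Y_{i-1}=r_i\beta_{i-1}X_{i-1}+\bar t_iY_i.
\end{equation}
So, given $X_{i-1}$, it has exactly one solution with $\alpha_iY_i=\kappa X_i$. We claim that this solution is
\begin{equation}\label{eq:back}
X_i=\sigma_iX_{i-1},\qquad\alpha_{i-1}Y_{i-1}=\kappa X_{i-1},\qquad\text{where }\sigma_i=1-a_i+a_iq.
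\end{equation}
Indeed, if $\alpha_jY_j=\kappa X_j$ for $j=i-1,i$, the two rows of \eqref{eq:wave} become
$$(1+u)X_i=(1+u-a_i)X_{i-1},\qquad(u+b_i)X_i=\lambda_iuX_{i-1}.$$
By \eqref{eq:ab}, both hold when $X_i=\sigma_iX_{i-1}$.

Choose $e\ne0$ with $\alpha_kY_k=\kappa X_k$. By backward induction, \eqref{eq:back} holds for all $i$. Moreover $X_0\neq0$, since otherwise \eqref{eq:cut2} would give $e=0$. The second relation in \eqref{eq:cut1} says that
$$|z|^2h^2=(\kappa+\eta h)(\kappa'-\eta h),$$
so $\eta h<\kappa'$. Eliminating $e$ from \eqref{eq:cut2} gives
$$wX_0+hY_0=GX_k+(h\bar z-\eta G)Y_k.$$
Multiply by $z$ and substitute $hY_0=\kappa X_0$ and $Y_k=hX_k/\kappa'$. Recalling that $\chi/h^2=\prod\lambda_i$, we arrive at
\begin{equation}\label{eq:closure}
zq=\Big(1-\frac{\eta h}{\kappa'}\Big)\prod_i\sigma_i,\qquad
|z|^2=\Big(1+\frac{\eta h}\kappa\Big)\Big(1-\frac{\eta h}{\kappa'}\Big)\prod_i\lambda_i.
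\end{equation}

Suppose that $u=0$, so that $w=-\kappa$ and $\kappa'=1-\kappa$. By \eqref{eq:closure}, $a_i=1$ for some $i$. Then $\kappa\ell_i=p_i$, and $\ell_i\chi\le p_ic_i$ gives $\kappa'\le c_i\le c_k$. Hence $b_k>0$, and \eqref{eq:ab} forces $a_k=1$. It follows that $t_k=\sigma_k(1+r_k\kappa)=0$. By \eqref{eq:scatter} and \eqref{eq:back}, the relation $\alpha_{k-1}Y_{k-1}=\kappa X_{k-1}$ now holds for every $e$. Taking $e=(1,0)$ and using \eqref{eq:extra} and backward induction, we get
$$\kappa'=X_{k-1}=\frac{1+w-\eta h}{z}\prod_{i<k}(1-a_i).$$
This makes $z$ real. Therefore $u\ne0$.

Now $b_i(1-a_i)>0$. If both factors were negative we would have $\ell_i^2\chi>p_ic_i$, which is false. So $0<b_i<a_i<1$. Write $q=e^{-s}\zeta$. Then \eqref{eq:ab} gives \eqref{eq:sol1}. Also \eqref{eq:sol2} holds, because $1+w-\kappa'=-\bar u$. Finally,
$$\sigma_i=\frac{1+x_i\zeta}{1+x_ie^s},\qquad
\lambda_i=\sigma_i\Big(1-b_i+\frac{b_i}q\Big)=\frac{|1+x_i\zeta|^2}{(1+x_ie^s)(1+x_ie^{-s})},$$
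and \eqref{eq:closure} becomes \eqref{eq:sol3}.
\end{proof}

\begin{lemma}\label{lem:brown}
If $k\ge3$, the Brown measure of $T$ is $\mu_f$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:brown}]
A cyclic rotation of the factors does not change $\mu_T$, so assume $c_k=\max c_i$. Let $G_0$ be the Cauchy transform of $\mu_T$. By \eqref{eq:cauchy}, $G\to G_0$ almost everywhere along some sequence $\eta\downarrow0$. Fix a non-real point $z\in\cO$ at which this holds, and which is not on the curve $\{f(q)/q:|q|=1\}$. Note that $|z|<1$, since $|Z_{s_0}|\le Z_{s_0}(1)\le1$ on the circle by convexity. By Lemma \ref{lem:wegner} and \eqref{eq:cut1}, $w\to w_0=zG_0(z)-1$. Along a subsequence, $h$ tends to a limit $h_0$.

We first exclude $h_0=0$. In that case $\kappa\kappa'\to0$. Put $q=e^{-s}\zeta$ and $q'=e^s\zeta$, and let $f_a,f_b$ be defined like $f$ with $a_i$ or $b_i$ in place of $c_i$. By \eqref{eq:sol3},
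$$z=\Big(1-\frac{\eta h}{\kappa'}\Big)\frac{f_a(q)}q=\Big(1+\frac{\eta h}\kappa\Big)\frac{f_b(q')}{q'},$$
and $g(e^s)<g(e^{-s})$. This inequality says that $f_a(|q|^2)>|q|^2$ and $f_b(|q'|^2)<|q'|^2$. There are three cases.

If $\Re w_0>-\frac12$, then $\kappa\to0$, $\kappa'$ has a positive limit and $a_i\to c_i$. The limit $q_0$ of $q$ satisfies $|q_0|<1$, $zq_0=f(q_0)$ and $F(|q_0|^2)\ge0$.

If $\Re w_0<-\frac12$, then $\kappa'\to0$, $\kappa$ has a positive limit and $b_i\to c_i$. Since $f_b(q')/q'\to z$ and $f$ has degree at least two, $q'$ stays bounded. Its limit $q_0$ satisfies $|q_0|>1$, $zq_0=f(q_0)$ and $F(|q_0|^2)\ge0$.

In both cases $|q_0|^2\le\xi$. By Lemma \ref{lem:curves}(b), $z$ is then not interior to $\cD$, a contradiction.

If $\Re w_0=-\frac12$, then $a_i,b_i\to c_i$, and $q,q'$ have a common limit $q_0$ of modulus one. One prefactor lies in $(0,1)$ and the other exceeds $1$, so $z=f(q_0)/q_0$. This was excluded.

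Thus $h_0>0$, and $\chi\to|z|^2h_0^2>0$ by \eqref{eq:cut1}. The $\alpha_i,\beta_i$ lie in $[\chi/h,h]$. For $e=(1,0)$ we have $X_0=G$ and $|Y_i|\le h$. For $e=(0,1)$ we have $Y_k=\bar G$ and $|X_i|\le h$. So all $X_i,Y_i$ are bounded, by \eqref{eq:scatter}. Pass to a further subsequence and apply Lemma \ref{lem:solve} with $\eta=0$. With $\theta=\kappa/(\kappa+\kappa')$ we have $c_i=(1-\theta)a_i+\theta b_i$, which is \eqref{eq:mix}. Equation \eqref{eq:sol3} gives \eqref{eq:bal} and $z=Z_s(\zeta)$. Equation \eqref{eq:sol2} gives $1+w_0=\Omega_s(\zeta)$. By Lemmas \ref{lem:curves}(a) and \ref{lem:nested}(a), the pair $(s,\zeta)$ is determined by $z$. Hence
$$G_0(Z_s(\zeta))=\frac{\Omega_s(\zeta)}{Z_s(\zeta)}\quad\text{almost everywhere on }\cO.$$

On $\cO\setminus\{0\}$ the measure $\mu_T=\pi^{-1}\partial_{\bar z}G_0$ is therefore given by the form
$$\frac1{2\pi i}\,d(G_0\,dz)=\frac1{2\pi i}\,d\Omega\wedge\frac{dZ}Z=\frac{\dot m(s)}{2\pi}\,\Pi_s(e^{i\phi})\,ds\wedge d\phi,$$
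where we used \eqref{eq:string}. So $\mu_T\ge\nu_f$. The kernel of $T$ has trace at least $\max c_i$, and that of $1-T$ has trace at least $(1-\Lambda)_+$. As $\nu_f$ has no atoms, $\mu_T\ge\mu_f$. Both are probability measures, so they are equal.
\end{proof}

The last lemma on free projections bounds the resolvent outside $\cD$. It splits each factor into parts that lengthen and shorten reduced words, as in Haagerup's inequality \cite{Haa}. That inequality was used to locate spectra in \cite{BL}. Here the constant must not depend on $k$.

\begin{lemma}\label{lem:gap}
Let $q\notin\{0,1\}$, $F(|q|^2)>0$ and $z=f(q)/q\neq0$. Then
$$|z(1-q)|\,\|x\|\le C\,\|(z-T)x\|,\qquad x\in L^2(\mathcal A,\tau),$$
where $C$ depends only on upper bounds for $\sum c_i/p_i$, $|q|$ and $1/F(|q|^2)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Put $S_i=(P_i-p_i)/p_i$, $y_i=\tau(S_i^2)=c_i/p_i$ and $\sigma_i=p_i+c_iq\ne0$. Checking the two eigenvalues of $P_i$ shows that $P_i-\sigma_i=S_i(\sigma_i-qP_i)$. Set
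$$x_i=\frac{R_ix}{\sigma_1\cdots\sigma_i},\quad v_i=x_i-x_{i-1},\quad u_i=x_{i-1}-qx_i,\quad b=x_0-qx_k=\frac{(z-T)x}z.$$
Then
\begin{equation}\label{eq:nb}
v_i=S_iu_i,\qquad u_i=b+\sum_jN_{ij}v_j,\qquad(1-q)x=b+q\sum_jv_j,
\end{equation}
where $N_{ij}$ equals $1$, $0$ or $q$ according as $j<i$, $j=i$ or $j>i$.

Let $E_i$ project onto the span of the reduced words whose first index is $i$. These projections are mutually orthogonal. The operator $C_i=S_i(1-E_i)$ is $\sqrt{y_i}$ times an isometry from the range of $1-E_i$ into that of $E_i$. Put $a=\sum E_iu_i$ and $d=\sum E_iv_i$. Then $v_j=E_jd+C_j^*a$, and \eqref{eq:nb} gives
\begin{align*}
a&=\sum_iE_ib+\mathcal U^*a,&\mathcal U&=\sum_{i,j}\overline{N_{ij}}\,C_jE_i,\\
d&=\sum_j\Big(E_jS_jE_ja+C_j\big(b+\sum_iN_{ji}C_i^*a\big)\Big)+\mathcal Vd,&\mathcal V&=\sum_{i,j}N_{ji}\,C_jE_i.
\end{align*}

Let $t=|q|^2$ and $\pi_i=p_i\prod_{j>i}(p_j+c_jt)/F(t)>0$. Telescoping shows that
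$$\pi_i=1+\sum_{j<i}y_j\pi_j+t\sum_{j>i}y_j\pi_j,$$
with the case $t=1$ following by continuity. So $1\le\pi_i\le C$. Since
$$\|E_j\mathcal Uv\|^2=y_j\sum_i|N_{ij}|^2\|E_iv\|^2,$$
we obtain
$$\sum_j\pi_j\|E_j\mathcal Uv\|^2=\sum_i(\pi_i-1)\|E_iv\|^2\le\Big(1-\frac1C\Big)\sum_i\pi_i\|E_iv\|^2 .$$
Hence $\|(1-\mathcal U)^{-1}\|\le C$. Reversing the order of the indices gives the same bound for $\mathcal V$.

It follows that $\|a\|\le C\|b\|$, and
$$\sum_j\|C_j^*a\|\le\sum_j\sqrt{y_j}\,\|E_ja\|\le C\|b\|.$$
The terms of the sum over $j$ in the equation for $d$ are orthogonal, and $\|S_j\|\le\max(1,y_j)$. So $\|d\|\le C\|b\|$ as well. The last relation in \eqref{eq:nb} finishes the proof.
\end{proof}

We return to Haar projections. A bounded number of them is handled by the following fact.

\begin{fact}\label{fact:free}
Fix $K$ and $c_*<1$. Let $B=(B_1,\ldots,B_K)$ be independent Haar projections on $\F^n$ with arbitrary coranks in $[0,c_*n]$. Let $b^{(n)}$ be a $K$-tuple of free projections with the same normalized traces, and let $\pi$ be a non-commutative polynomial.
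\begin{enumerate}
\item[(a)] Almost surely, $n^{-1}\Tr\pi(B)-\tau(\pi(b^{(n)}))\to0$.
\item[(b)] If $|\pi(b^{(n)})|\ge\delta>0$ for all large $n$, then almost surely $\mathsf s_n(\pi(B))\ge\delta/2$ for all large $n$.
\end{enumerate}
\end{fact}

Part (a) is almost sure asymptotic freeness; see \cite{NS,CS}. Part (b) follows from a theorem of \cite{BC} for the GUE and of \cite{FSW} for the GOE. That theorem concerns a self-adjoint polynomial in a normalized GUE or GOE matrix $\mathsf W$ and in deterministic matrices of bounded norm. Its free model is obtained by replacing $\mathsf W$ by a semicircular element that is free from those same matrices. If a compact interval stays at a positive distance from the spectra of the free models, then almost surely it eventually contains no eigenvalue of the polynomial.

To deduce (b), take $\mathsf W$ of size $(K+1)n$. Take disjoint coordinate projections $E_0,\ldots,E_K$, where $E_0$ has rank $n$ and the rank of $E_j$ is the corank of $B_j$. The range projections of the Wishart matrices $E_0\mathsf WE_j\mathsf WE_0$ are distributed as the $1-B_j$. In the free model they are free, as one sees from (a) by multiplying all the block sizes by a large integer. In both models the nonzero spectra eventually lie in a fixed compact interval of $(0,\infty)$, because $c_*<1$. So these projections are uniformly approximated by polynomials. Now apply the theorem to the resulting approximation of $\pi^*\pi+\delta^2(1-E_0)$.

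An unbounded number of factors is reduced to a bounded number as follows. Assume only that
\begin{equation}\label{eq:weak}
\sum_id_i\le\Lambda_*n,\qquad\max_id_i\le c_*n,\qquad c_*<1.
\end{equation}
Fix a small $\e>0$. Each factor with $d_i>\e n$ forms a group by itself. Cut each run of the other factors into consecutive groups of total corank at most $2\e n$, all but the last having total corank at least $\e n$. There are $K\le C/\e$ groups. Let $A_j$ be the product of the factors in the $j$-th group, and let $B_j$ project onto the intersection of their ranges. The $B_j$ are independent Haar projections, whose coranks are the total coranks of the groups. We have $T_n=A_K\cdots A_1$, and we put
$$T_{n,\e}=B_K\cdots B_1.$$

\begin{lemma}\label{lem:group}
There is an absolute constant $C$ such that, for each small $\e$, almost surely for all large $n$,
$$\max_j\|A_j-B_j\|\le C\sqrt\e\qquad\text{and}\qquad\|T_n-T_{n,\e}\|\le C\sqrt\e.$$
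\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:group}]
Consider a group of total corank $d\le2\e n$. Write its factors as $1-V_iV_i^*$, with independent uniformly distributed $n\times d_i$ isometries $V_i$. Let $V=(V_1\ V_2\ \cdots)$. Then $V^*V=1+L+L^*$, where $L$ has blocks $V_i^*V_l$ for $i>l$ and zero blocks otherwise. We have
$$A_j=1-V(1+L)^{-1}V^*,\qquad B_j=1-V(1+L+L^*)^{-1}V^*.$$
So the first claim follows if $\|L\|\le C\sqrt\e$.

Define $\widetilde L$ by replacing the $i$-th block row of $L$ by zero whenever the first $i-1$ block rows have norm greater than $\frac12$. For fixed unit vectors $y,y'\in\F^d$, the quantity $\langle y,\widetilde Ly'\rangle$ is a sum of martingale differences. The $i$-th one is either zero or
$$\Big\langle V_iy_i,\ \sum_{l<i}V_ly'_l\Big\rangle,\qquad\text{with }\Big\|\sum_{l<i}V_ly'_l\Big\|^2\le2.$$
Given the past, $V_iy_i$ is uniform on the sphere of radius $\|y_i\|$. So this difference is subgaussian with variance parameter $C\|y_i\|^2/n$, and
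$$\Prob(|\langle y,\widetilde Ly'\rangle|>t)\le4e^{-cnt^2}.$$
A union bound over two $\frac14$-nets, each of size at most $9^{2d}$, gives $\|\widetilde L\|\le C\sqrt\e$ outside an event of probability $4e^{-\e n}$. If $C\sqrt\e<\frac12$, induction on the rows then gives $\widetilde L=L$.

Let $\delta=\max\|A_j-B_j\|$, and note that $A_j-B_j=(1-B_j)A_j(1-B_j)$. For unit vectors $x,y$ put $x_j=B_{j-1}\cdots B_1x$ and $y_j=A_{j+1}^*\cdots A_K^*y$. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
\sum_j\|(1-B_j)x_j\|^2\le1,\qquad(1-\delta^2)\sum_j\|(1-B_j)y_j\|^2\le1-\|T_n^*y\|^2.
\end{equation}
Therefore
$$|\langle y,(T_n-T_{n,\e})x\rangle|=\Big|\sum_j\langle y_j,(A_j-B_j)x_j\rangle\Big|\le\frac\delta{\sqrt{1-\delta^2}}.\qedhere$$
\end{proof}

Let $t_{n,\e}$ be the product of free projections with the same normalized traces as the $B_j$. Denote its logarithmic potential by $U_{n,\e}$. Combining Lemma \ref{lem:group}, Fact \ref{fact:free}(a) and Lemma \ref{lem:wegner}, we find that for fixed $0<|z|<1$ and $\eta>0$, almost surely,
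\begin{gather}
\limsup_n\Big|\frac1n\mathcal L(z-T_n,\eta)-2U_{n,\e}(z)\Big|\le C\Big(\eta+\frac{\sqrt\e}\eta\Big),\label{eq:reg}\\
\limsup_n\frac1n\cN(z-T_n,\eta)\le C_0\eta.\label{eq:count}
\end{gather}
For \eqref{eq:count} we also let $\e\to0$. Both bounds need only \eqref{eq:weak}, and the constants depend only on $z$ and $\Lambda_*$.

It remains to control the very small singular values. We reveal the last factors one vector at a time and show that each vector removes one of them. A scheme of this kind was used for sparse matrices by Sah, Sahasrabudhe and Sawhney \cite{SSS}. The final step needs the following inequality.

\begin{fact}[\cite{CW}]\label{fact:cw}
If $\pi\neq0$ is a polynomial of degree at most four in independent standard real Gaussian variables, then $\Prob(|\pi|\le t\|\pi\|_2)\le Ct^{1/4}$ for all $t>0$, with an absolute constant $C$.
\end{fact}

Choose a uniformly distributed orthonormal basis of each $\ker P_i$. List these vectors in order as $u_1,\ldots,u_N$, where $N=\sum d_i$. Put
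$$T^{(l)}=(1-u_lu_l^*)\cdots(1-u_1u_1^*),\qquad M_l=z-T^{(l)},$$
so that $T^{(N)}=T_n$. Given $u_1,\ldots,u_l$, the vector $u_{l+1}$ is uniform on the unit sphere of a subspace $E$. This subspace contains the range of $T^{(l)}$ and has dimension at least $(1-c_*)n$. By Fubini's theorem, for almost every $z$ all the $M_l$ are almost surely invertible. Fix such a $z$, with $|z|<1$ and $z\notin\R$. Constants may now depend on $z$.

\begin{lemma}\label{lem:small}
\begin{enumerate}
\item[(a)] For real $1<j\le n/2$ and $0\le l<N$ there is a function $\vartheta$ of $u_1,\ldots,u_{l+1}$ such that
$$\Phi_j(M_{l+1})\ge\Phi_{j+1}(M_l)-2\log\frac n{j-1}-\vartheta,\qquad\E\big[e^{\vartheta/8}\mid u_1,\ldots,u_l\big]\le C.$$
\item[(b)] Let $r=1$ if $\F=\C$ and $r=2$ if $\F=\R$. For large $n$, with probability at least $1-n^{-2}$,
$$2\Big(1-\frac1n\Big)\log|\det M_N|\ge\Phi_{1+1/n}(M_{N-r})-C\log n.$$
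\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:small}]
(a) Write $T=T^{(l)}$, $M=M_l$, $u=u_{l+1}$ and $M'=M_{l+1}=M+uu^*T$. Define $Q,\widetilde Q,\mathbf G$ from $M$ as before, and define $\eta_1$ by $\cN(M,\eta_1)=j-1$. By \eqref{eq:interlace}, the function $\mathcal L(M',\eta)-2j\log\eta$ decreases on $(0,\eta_1)$. Hence
$$\Phi_j(M')\ge\Phi_{j+1}(M)+\inf_{\eta\ge\eta_1}\log J(\eta),\qquad J(\eta)=\eta^2e^{\mathcal L(M',\eta)-\mathcal L(M,\eta)}.$$
If $\eta_1^2\ge|z|^2(j-1)/(8n)$, then \eqref{eq:interlace} gives $J(\eta)\ge c(j-1)^2/n^2$ for all $\eta\ge\eta_1$, and we are done.

Suppose that $\eta_1$ is smaller. The passage from $M$ to $M'$ changes $\mathbf G^{-1}$ by rank two, and the resulting $2\times2$ determinant is
$$e^{\mathcal L(M',\eta)-\mathcal L(M,\eta)}=|1+u^*T\widetilde QM^*u|^2+\eta^2(u^*T\widetilde QT^*u)(u^*Qu).$$
Thus $J(\eta)\ge(u^*T\eta^2\widetilde QT^*u)(u^*\eta^2Qu)$. Both factors increase with $\eta$, so it suffices to bound them at $\eta_1$.

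The singular values above $|z|/2$ contribute at most $4n\eta_1^2/|z|^2\le(j-1)/2$ to $\cN(M,\eta_1)$. Let $x$ and $y$ be right and left unit singular vectors for any other singular value. Then $Tx\in E$ and $\|Tx\|\ge|z|/2$. The projection of $y$ onto $E$ has norm at least $\|T^*y\|\ge|z|/2$. So the restrictions to $E$ of both quadratic forms have trace at least $|z|^2(j-1)/8$. For a nonzero positive semidefinite form $A$ on $E$,
$$\E\,(n\,u^*Au/\Tr A)^{-1/4}\le C.$$
This is immediate for rank one, and the general case follows by convexity. The Cauchy--Schwarz inequality now gives (a).

(b) Write $T=T^{(N-r)}$ and $M=M_{N-r}$. Let $E$ be the subspace from which $u_{N-r+1}$ is drawn, and let $X=(M|_E)^{-1}$, complexifying $E$ if necessary. All singular values of $X$ are at least $\frac12$. Since $M^{-1}=(1+XT)/z$, we have $\|M^{-1}\|\le C\|X\|$. If the last $r$ vectors take orthonormal values $v_1,\ldots,v_r\in E$, then
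\begin{equation}\label{eq:minor}
\det M_N=z^r\det M\cdot\det(v_a^*Xv_b)_{a,b\le r}.
\end{equation}
We claim that the last determinant has modulus at least $c\|X\|$ for some choice of the $v_a$. If $\F=\C$ this is the usual lower bound for the numerical radius.

If $\F=\R$, write $X=S+A$ with $S^{\sf T}=S$ and $A^{\sf T}=-A$. For real unit vectors $v,v'\in E$ put
\begin{align*}
\Delta(v,v')&=(v^{\sf T}Xv)(v'^{\sf T}Xv')-(v^{\sf T}Xv')(v'^{\sf T}Xv)\\
&=(v^{\sf T}Sv)(v'^{\sf T}Sv')-(v^{\sf T}Sv')^2+(v^{\sf T}Av')^2.
\end{align*}
Orthonormalizing the pair can only increase $|\Delta|$. If $\|S\|\le\|X\|/10$, choose $v,v'$ with $|v^{\sf T}Av'|\ge\|A\|/2$. Then $|\Delta|\ge c\|X\|^2$. Otherwise choose $v$ with $|v^{\sf T}Sv|\ge\|X\|/20$. Writing $T_E=T|_E$, we have
$$S=X^{\sf T}\big(z-\tfrac12(T_E+T_E^{\sf T})\big)X,$$
so all singular values of $S$ are at least $|\Im z|/4$. The symmetric matrix of the form $\Delta(v,\cdot)$ differs from $(v^{\sf T}Sv)S$ by rank at most two. Its norm is therefore at least $c\|X\|$. This proves the claim.

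Generate the last $r$ vectors by normalizing independent Gaussian vectors, with a Gram--Schmidt step if they belong to the same factor. Then $\det M_N=\pi/\pi_0$, where $\pi$ is a polynomial of degree $2r$ in these vectors, and $\pi_0$ is their Gram determinant or the product of their squared norms. By \eqref{eq:minor} and the claim, $|\pi|\ge c|\det M|\,\|M^{-1}\|$ at a point of bounded norm. Expanding in the $O(n^4)$ Hermite polynomials of degree at most four shows that $|\pi|\le Cn^2\|\pi\|_2$ at that point. Also $\pi_0\le n^3$ outside an event of exponentially small probability. By Fact \ref{fact:cw}, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:last}
|\det M_N|\ge n^{-C}D,\qquad D=|\det M|\,\|M^{-1}\|=\prod_{i<n}\mathsf s_i(M).
\end{equation}

Finally take $\eta=\mathsf s_{n-1}/\sqrt n$ in the definition of $\Phi_{1+1/n}(M)$, and use $D\le2^n\mathsf s_{n-1}$. This gives
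$$\Phi_{1+1/n}(M)\le2\log D-\frac2n\log\mathsf s_{n-1}+C\log n\le2\Big(1-\frac1n\Big)\log D+C\log n.$$
Together with \eqref{eq:last}, this proves (b).
\end{proof}

We can now prove the main results.

\begin{proof}[Proof of Theorem \ref{thm:lsd}]
The properties of $\nu_f$ are in Lemma \ref{lem:nested}(b). Grouping preserves the total corank and changes the $j$-th largest corank by at most $2\e n$. Hence, as $n\to\infty$ and $\e\to0$, the parameters of $t_{n,\e}$ converge to those of $f$, and they are eventually admissible. By Lemmas \ref{lem:brown} and \ref{lem:nested}(b), the Brown measure of $t_{n,\e}$ tends to $\mu_f$. So $U_{n,\e}$ tends in $L^1_{\rm loc}$ to the potential $U_f$ of $\mu_f$. By Lemma \ref{lem:wegner}, on compact subsets of $\{0<|z|<1\}$ the function $U_{n,\e}$ is within $C\eta$ of a $(1/\eta)$-Lipschitz function, for every $\eta$. These potentials are therefore equicontinuous there, and
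\begin{equation}\label{eq:potconv}
U_{n,\e}(z)\to U_f(z)\quad\text{for almost every }z.
\end{equation}

It suffices to show that $n^{-1}\log|\det(z-T_n)|\to U_f(z)$ almost surely, for almost every $z$. If $|z|>1$, all singular values are at least $|z|-1$. The claim then follows from Lemma \ref{lem:group}, Fact \ref{fact:free}(a) and \eqref{eq:potconv}.

Let $z$ be as in Lemma \ref{lem:small} and \eqref{eq:potconv}. Fix a small $\delta>0$, and put
$$J=\lfloor\delta n\rfloor,\qquad l=N-r-J,\qquad j=J+1+\frac1n,\qquad\eta=\frac\delta{2C_0}.$$
Apply Lemma \ref{lem:small}(a) $J$ times. By Markov's inequality, the variables $\vartheta$ add up to at most $CJ$ outside an event of probability $e^{-J}$. So almost surely, for all large $n$,
$$\Phi_{1+1/n}(M_{N-r})\ge\Phi_j(M_l)-Cn\delta\log(1/\delta).$$

The matrix $T^{(l)}$ is itself a product of independent Haar projections which satisfies \eqref{eq:weak}. By \eqref{eq:count}, eventually $\cN(M_l,\eta)<j$. Also $\cN(M_l,2)\ge n/2>j$. Hence the infimum defining $\Phi_j(M_l)$ is attained in $[\eta,2]$. Using \eqref{eq:interlace} $J+r$ times, we get
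$$\Phi_j(M_l)\ge\mathcal L(M_l,\eta)-2j\log2\ge\mathcal L(M_N,\eta)-Cn\delta\log(1/\delta).$$
With Lemma \ref{lem:small}(b) and the Borel--Cantelli lemma, this shows that almost surely, for all large $n$,
$$0\le\mathcal L(M_N,\eta)-2\log|\det M_N|\le Cn\delta\log(1/\delta).$$
Now \eqref{eq:reg} gives
$$\limsup_n\Big|\frac1n\log|\det(z-T_n)|-U_{n,\e}(z)\Big|\le C\Big(\delta\log\frac1\delta+\frac{\sqrt\e}\delta\Big).$$
Let $\e\to0$ and then $\delta\to0$, and use \eqref{eq:potconv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $z\notin\cD\cup\{0\}$, and assume that $z\ne1$ if $\Lambda<1$. By Lemma \ref{lem:curves}(b), $z=f(q)/q$ with $0<|q|^2<\xi$ and $q\ne1$. Let $f_{n,\e}$ be the generating function for $t_{n,\e}$. By Hurwitz's theorem, $z=f_{n,\e}(q_{n,\e})/q_{n,\e}$ with $q_{n,\e}\to q$ as $n\to\infty$ and $\e\to0$. Lemma \ref{lem:gap} gives a constant $\delta>0$ such that $|z-t_{n,\e}|\ge\delta$ for all small $\e$ and large $n$. Fix $\e$ so small that the bound in Lemma \ref{lem:group} is below $\delta/4$. By Fact \ref{fact:free}(b), almost surely $\mathsf s_n(z-T_n)\ge\delta/4$ for all large $n$. So a fixed neighbourhood of $z$ eventually contains no eigenvalue.

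Next let $\Lambda<1$ and consider $z=1$. Fix $\e$ so that eventually $\|A_j-B_j\|\le\frac12$ for all $j$. Let $y$ be a unit vector orthogonal to the intersection of the subspaces, and define $y_j$ as in \eqref{eq:pyth}. Since $\|y_j-y_{j-1}\|\le2\|(1-B_j)y_j\|$ and the number of groups is bounded, \eqref{eq:pyth} gives
$$\sum_j\|(1-B_j)y\|^2\le C\big(1-\|T_n^*y\|^2\big).$$
Realize the $1-B_j$ as the range projections of the column blocks of an $n\times N$ Gaussian matrix $\mathsf G$. As $y$ lies in the range of $\mathsf G$, the left side is at least
$$\|\mathsf G^*y\|^2/\|\mathsf G\|^2\ge\mathsf s_N(\mathsf G)^2/\|\mathsf G\|^2.$$
The last ratio tends almost surely to $(1-\sqrt\Lambda)^2/(1+\sqrt\Lambda)^2>0$. Hence eventually $\|T_n-P_\infty\|\le1-c$, and a fixed neighbourhood of $1$ contains no eigenvalue other than $1$.

The first assertion follows by compactness of the closed unit disc. The coefficients of $f$ are nonnegative, so the largest modulus on $\cD$ is $f(\sqrt\xi)/\sqrt\xi$. This bounds $\limsup\rho_n$. The matching lower bound follows from Theorem \ref{thm:lsd}, since $\nu_f$ has no atoms and has support $\cD$.
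\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kac}]
The rows of $A$ have independent uniform directions. So $T_n$ is a product of $k$ independent Haar projections of corank one, and all $c_j$ vanish. Equation \eqref{eq:bal} gives $x_0=s/\sinh s$, and \eqref{eq:mix} gives $\theta=(x_0e^s-\gamma)/(2s)$. The formulas for $Z_s$ and $m$ follow. Since $\log\xi=\gamma(\xi-1)$,
$$\log\frac{f(\sqrt\xi)}{\sqrt\xi}=\gamma(\sqrt\xi-1)-\frac\gamma2(\xi-1)=-\frac\gamma2(1-\sqrt\xi)^2.$$

Let $L$ be the lower triangular part of $AA^*$, including the diagonal. Then $T_n=1-A^*L^{-1}A$, and the Gauss--Seidel matrix is $1-L^{-1}AA^*$. They have the same eigenvalues other than $1$. If $\gamma<1$, then $AA^*$ is almost surely invertible for large $n$, so the second matrix does not have the eigenvalue $1$. Its spectral radius is therefore $\rho_n$.
\end{proof}

\end{document}
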